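\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title[]{Turning random points into exact nets\\ by deleting a few}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X \subset [0,1)^d$ consist of $n$ independent uniformly distributed points, with $d$ fixed. We show that deleting a few of them makes the set \emph{exactly} equidistributed. If $k \leq n/(\log n)^{30d}$ is a power of 2, then with high probability one can delete $\mathcal{O}(\sqrt{nk(\log n)^d})$ points so that all dyadic boxes of volume $1/k$, of all shapes, contain the same number of points. In particular, $(1+1/M)2^M$ random points typically contain a $(t,M,d)$-net in base 2 with $t = \mathcal{O}(\log M)$, and for $d \geq 2$ this order is optimal. In the plane, for $k \to \infty$ and $k \leq n/(\log n)^{100}$, we find the exact number of deletions: with probability tending to 1, the emptiest box is the only obstruction. This fails for $d \geq 3$. We also show that for $\sqrt{n} \ll m \leq n/2$, the best equal-weight rule obtainable by deleting $m$ points has worst-case error $n^{s-1}/m^{2s-1}$, up to logarithms, on functions with bounded mixed derivatives of order $s$. The proofs give existence and not an efficient algorithm.
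\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Problem.}
Let $X = \{x_1, \dots, x_n\}$ be independent and uniformly distributed in $[0,1)^d$. For $d=1$, Bilyk and Steinerberger \cite{BS} showed that $m$ deletions reduce the discrepancy of $X$ to $\mathcal{O}(\log(n)/m)$. Their proof rests on an exact statement: after $\mathcal{O}(\sqrt{nk\log n})$ deletions, each of $k$ equal intervals holds the same number of points. They left open how the argument could be extended to higher dimensions.

Equalizing the counts in a grid of cubes only produces jittered sampling, whose discrepancy is far from optimal when $d \geq 2$. One has to equalize boxes of all shapes at once. A \emph{dyadic box} is a product of intervals $[i2^{-j}, (i+1)2^{-j}) \subset [0,1)$. For $k = 2^{\ell}$, we call a finite set $Y$ \emph{$k$-balanced} if
$$ \#(Y \cap R) = \frac{\# Y}{k} \qquad \mbox{for every dyadic box $R$ of volume } \frac1k.$$
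A $2^{M-t}$-balanced set of $2^M$ points is a \emph{$(t,M,d)$-net} in base 2 \cite{nied}. Nets are a basic tool of quasi-Monte Carlo integration and are normally constructed algebraically.

For $d=1$ the boxes are disjoint and can be repaired one at a time. For $d \geq 2$ each point lies in about $\ell^{d-1}$ boxes, so a deletion that repairs one box disturbs many others. We have to solve about $k \ell^{d-1}$ linear equations in $n$ unknowns from $\{0,1\}$, and the interesting case has almost as many equations as unknowns. Can a Monte Carlo sample be turned into a net by deleting a few of its points?

\subsection{Results.}
The dimension is fixed and $n$ is large. An event has \emph{high probability} if it fails with probability $\mathcal{O}(n^{-A})$, where $A$ is arbitrary but fixed. Constants $c, C > 0$ may depend on $A$, on $d$ and on the smoothness $s$ below.

\begin{thm}\label{t:main}
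Let $k$ be a power of 2 with $2 \leq k \leq n/(\log n)^{30d}$.
\begin{enumerate}
\item[(i)] If $N$ is a multiple of $k$ and
$$ \frac n2 \leq N \leq n - C\sqrt{nk(\log k)^{d-1}\log n},$$
then, with high probability, $X$ has a $k$-balanced subset of size $N$.
\item[(ii)] If $k \to \infty$, then, with probability $1-o(1)$, every $k$-balanced $Y \subset X$ has
$$ \# Y \leq n - c\sqrt{\frac{nk(\log k)^{d-1}}{\log(n/k)}}.$$
\end{enumerate}
\end{thm}

This determines the number of deletions up to a factor $\mathcal{O}(\log n)$ in every dimension. For $d=1$, part (i) has the order obtained in \cite{BS}.

\begin{corollary}
Let $d \geq 2$ and $(1+1/M)2^M \leq n \leq 2^{M+1}$. With probability $1-o(1)$, the least $t$ for which $X$ contains a $(t,M,d)$-net in base 2 satisfies
$$ (d-1-o(1))\log_2 M \leq t \leq 30 d \log_2 M.$$
\end{corollary}

A balanced subset cannot have more points per box than $X$ has in its emptiest box. On the line this bound is trivially attained. It is still attained in the plane, although there each point takes part in $\ell+1$ constraints.

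\begin{thm}\label{t:plane}
Let $d=2$ and let $k$ be a power of 2 with $k \to \infty$ and $k \leq n/(\log n)^{100}$. With probability $1-o(1)$,
$$ \max\left\{\# Y : Y \subset X \mbox{ is $k$-balanced}\right\} = k \cdot \min_R \#(X \cap R),$$
where $R$ ranges over the dyadic boxes of area $1/k$.
\end{thm}

In any dimension, the emptiest box forces only $\mathcal{O}(\sqrt{nk\log n})$ deletions. By Theorem \ref{t:main}(ii), the identity therefore fails for $d \geq 3$ whenever $k = n^{1-o(1)}$ is in the range of that theorem.

Exactness also allows integration errors far below $1/n$. For an integer $s \geq 1$, let $\mathcal{C}_s$ be the class of functions on $[0,1]^d$ whose derivatives $\partial^{\alpha} f$, $\alpha \in \{0, \dots, s\}^d$, are continuous and bounded by 1 in absolute value. Put
$$ e_s(Y) = \sup_{f \in \mathcal{C}_s} \Big| \frac{1}{\# Y}\sum_{y \in Y} f(y) - \int_{[0,1]^d} f \Big|.$$

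\begin{thm}\label{t:int}
Fix $d, s \geq 1$. If $m \leq n/2$ and $m/\sqrt{n} \to \infty$, then, with probability $1-o(1)$,
$$ c\, \frac{n^{s-1}}{m^{2s-1}} \leq \min_{Y \subset X,\ \# Y \geq n-m} e_s(Y) \leq (\log n)^C\, \frac{n^{s-1}}{m^{2s-1}}.$$
\end{thm}

For $s=1$ this is the rate $1/m$ familiar from discrepancy. For $m = 0.001n$ it is $n^{-s}$, which no set of $n$ points can improve. Up to logarithms, a Monte Carlo sample with $0.1\%$ of its points removed thus matches the higher order nets of Dick \cite{dick}.

\subsection{Related results.}
Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{dwi} obtained discrepancy $\mathcal{O}((\log n)^{2d+1}/n)$ by online thinning. Ezeunala, Jha and Jiang \cite{EJJ} lowered the exponent to $d+1$ and proved integration errors of order $1/n$, up to logarithms, for a wide class of functions. Smirnov and Vershynin \cite{SV1, SV2} treated two samples and arbitrary measures, and Lei \cite{lei} found sharp exponents for online two-sample thinning. These results give approximate balance, and we do not improve their exponents for the discrepancy. Exact balance at our scales cannot be reached online, see the second remark at the end of the paper.

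The closest work is that of Suzuki and Goda \cite{SG}, who asked when a random set contains a $(0,M,d)$-net. In base 2 they showed that about $M2^{dM}$ points suffice and that about $2^{(d+1)M/2}$ are necessary. By the Corollary, the polynomial oversampling disappears once $t$ is allowed to be of order $\log M$. Exact formulas on random nodes are known if the nodes may carry real weights \cite{BSV, NSU}. Without weights, the general tool is the Fourier-analytic theorem of Kuperberg, Lovett and Peled \cite{KLP}. It produces designs whose size is a power of the number of constraints. We need a size that is linear up to logarithms, and the design has to lie in a given sample.

Our proof follows the outline of iterative absorption \cite{GKLO}, but the absorbing mechanism is analytic. Several ingredients are borrowed. Entropy increments are used to control total variation as in \cite{BDKY}. Nearly shift-invariant distributions appear in integer-valued approximation \cite{BX} and, for thinning, in \cite{SV1}. Rejecting points with a probability that is linear in the current error is an idea of \cite{EJJ}, building on \cite{dwi}. Identity \eqref{e:smolyak} is a form of Smolyak's formula \cite{smol}. In the plane we also use the classical Markov extension of consistent marginals \cite{vor} and adapt Ta-Shma's proof of the isolation lemma \cite{TS}.

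\section{Proof of Theorem \ref{t:main}}

There are five steps.
\begin{enumerate}
\item \textit{Encoding.} Each point becomes a generator of a lattice. We look for a subset of the sample with a prescribed sum.
\item \textit{Smoothing.} The sum of a random subset of a small batch of points has a law that hardly changes when it is shifted by a generator.
\item \textit{Linearizing.} Such a batch can therefore imitate any sum of independent generators that has mean zero, up to a small fraction of its terms.
\item \textit{Absorbing.} Iterating, we show that a sample attains any given lattice vector near the center of its range.
\item \textit{Thinning.} Random deletions bring the error into that range.
\end{enumerate}

\subsection{Encoding.}
We identify a point with finitely many of its binary digits and work in a setting that also covers Theorem \ref{t:int}. Let $\Omega = \{0,1\}^D$, $D = \mathcal{O}(\log n)$, carry the uniform probability measure $|\cdot|$. Points are counted with multiplicity. Let $\FF$ be a nonempty family of subsets of $\{1, \dots, D\}$ that is closed under taking subsets, and put
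$$ K = \#\FF, \qquad k = \max_{F \in \FF} 2^{\# F} \leq K, \qquad L = \lceil (\log n)^{\gamma} \rceil,$$
where $\gamma \geq 1$ is fixed. We assume that there are integers $c_F$, $F \in \FF$, with
\begin{equation}\label{e:coef}
\sum_{F \supset G} c_F = 1 \quad \mbox{for all } G \in \FF, \qquad \sum_F |c_F| \leq L.
\end{equation}
A \emph{cell} is a set $\{x : x_F = u\}$ with $F \in \FF$, where $x_F = (x_i)_{i \in F}$. Let $V$ be the span of the indicators of cells and $P$ the orthogonal projection onto $V$. The Walsh functions $\chi_F(x) = \prod_{i \in F}(-1)^{x_i}$, $F \in \FF$, are an orthonormal basis of $V$. By \eqref{e:coef}, the kernel of $P$ is
$$ a_x(y) = \sum_{G \in \FF} \chi_G(x)\chi_G(y) = \sum_F c_F 2^{\# F}\one[x_F = y_F].$$
We call $a(Y) = \sum_{y \in Y} a_y \in V$ the \emph{profile} of $Y$. Its integral over a cell $R$ is $\#(Y \cap R)$. Our goal is a set whose profile is the constant function $N$. The two formulas for $a_x$ give
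$$ \|a_x\|_1 \leq L, \qquad \|a_x\|_2^2 = \|a_x\|_{\infty} = K \leq Lk$$
and, for coefficients $|\varepsilon_y| \leq 1$,
\begin{equation}\label{e:dens}
\Big\| \sum_{y \in Y} \varepsilon_y a_y \Big\|_{\infty} \leq L \max_{R \text{ a cell}} \frac{\#(Y \cap R)}{|R|}.
\end{equation}

Let $x^F$ be the point obtained from $x$ by setting the digits outside $F$ to 0. The monomials $f(x) = \prod_{i \in G} x_i$, $G \in \FF$, span $V$, and each satisfies $f(x) = \sum_F c_F f(x^F)$ by \eqref{e:coef}. Hence
\begin{equation}\label{e:smolyak}
a_x = \sum_F c_F\, a_{x^F}.
\end{equation}
Let $\Lambda \subset V$ be the additive group generated by the $a_x$. We call the elements $\pm a_x$ \emph{generators} and write $|T|$ for the least number of generators whose sum is $T \in \Lambda$. Distances in $\Lambda$ refer to this length. For $T \in V$, \eqref{e:smolyak} gives
$$ T = \int T(x) a_x \,dx = \sum_F c_F \sum_{u \in \{0,1\}^F} \Big( \int_{x_F = u} T \Big) a_{(u,0)}.$$
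So $T \in \Lambda$ if and only if its integrals over cells are integers. In particular, every constant that is a multiple of $k$ lies in $\Lambda$. Moreover,
\begin{equation}\label{e:length}
|T| \leq L\|T\|_1 \quad \mbox{and} \quad \|T\|_1 \leq L|T| \qquad \mbox{for } T \in \Lambda.
\end{equation}

We will use one concentration estimate repeatedly. Take $r$ independent uniform points and select each point $z$ independently with probability $p(z)$. Suppose that $rp \leq B$ and $B \geq K\log n$. The value at $y$ of the profile of the selected set $Z$ is a sum of independent terms bounded by $K$, with total variance at most $BK$. Bernstein's inequality and a union bound over $y \in \Omega$ show that, with high probability,
\begin{equation}\label{e:bern}
\| a(Z) - P(rp) \|_{\infty} \leq C\sqrt{BK\log n}.
\end{equation}

\subsection{Smoothing.}
For a set of points $W$, let $\mu_W$ be the law of the profile of a uniformly random subset of $W$, and let
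$$ \psi_W(x) = \sum_{T \in \Lambda} |\mu_W(T) - \mu_W(T - a_x)|.$$
We call $W$ \emph{smooth} if $\psi_W(x) \leq \delta := 1/(4L^3)$ for every $x \in \Omega$.

\begin{lemma}\label{l:smooth}
If $KL^9 \leq n$, then a set of $KL^9$ independent uniform points is smooth with high probability.
\end{lemma}

\begin{proof}
Adding a point to $W$ convolves $\mu_W$ with a probability measure, so it cannot increase $\psi_W$. The law $\mu_{W \cup \{x\}}$ is the average of $\mu_W$ and its translate by $a_x$. Its entropy exceeds that of $\mu_W$ by the mean of the relative entropies of these two laws with respect to their average. Pinsker's inequality gives
$$ H(\mu_{W \cup \{x\}}) - H(\mu_W) \geq \psi_W(x)^2/8.$$
The profile of at most $r$ points is determined by $K$ Walsh coefficients, each an integer in $[-r,r]$. Hence $H(\mu_W) \leq K\log(2r+1)$ if $\# W = r$. We add $r = KL^8$ random points one at a time, sum the increments and use monotonicity to obtain
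$$ \E \int \psi_W(x)^2\,dx \leq \frac{8K\log(2r+1)}{r} \leq \frac{16}{L^7}.$$
Translations of $\Omega = \mathbb{Z}_2^D$ act linearly on $V$, permute the $a_x$ accordingly, and preserve the law of $W$. So $\E\,\psi_W(x)^2$ does not depend on $x$, and $\PP(\psi_W(x) > \delta) \leq 256/L$ for each $x$. For the union of $L$ independent such sets, monotonicity bounds this probability by $(256/L)^L$. This is smaller than any power of $1/n$, and a union bound over $x$ finishes the proof.
\end{proof}

\subsection{Linearizing.}
The next lemma is the core of the argument. The trivial bound for its left-hand side is $\sum_i \PP(U_i \neq 0)$.

\begin{lemma}\label{l:lin}
Let $W$ be smooth and let $\mathcal{R}$ be the set of profiles of its subsets. Let $S, U_1, \dots, U_q$ be independent, where $S$ has law $\mu_W$ and each $U_i$ is either 0 or a generator. If $\sum_i \E\, U_i = 0$, then
$$ \E \dist\Big(S + \sum_i U_i, \mathcal{R}\Big) \leq \frac{1}{4L}\sum_i \PP(U_i \neq 0).$$
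\end{lemma}

\begin{proof}
Let $g(T) = \E\dist(S+T, \mathcal{R})$, so that $g(0) = 0$, and write $\nabla_u g(T) = g(T+u) - g(T)$. For a generator $v$, the function $\nabla_v \dist(\cdot, \mathcal{R})$ is bounded by 1. Smoothness therefore gives
\begin{equation}\label{e:second}
|\nabla_u \nabla_v g| \leq \delta \qquad \mbox{for all generators } u, v.
\end{equation}
In particular, $|\nabla_{-u} g + \nabla_u g| \leq \delta$.

We claim that $\nabla_u g(T)$ is almost a linear function of $u$. Define
$$ \varphi_T(x) = \sum_F c_F \nabla_{a_{x^F}} g(T).$$
Each summand depends only on $x_F$. Hence $\varphi_T \in V$ and $\varphi_T(x) = \langle \varphi_T, a_x \rangle$. By \eqref{e:smolyak}, $a_x = u_1 + \dots + u_p$ with $p \leq L$ generators of the form $\pm a_{x^F}$, and
$$ \nabla_{a_x} g(T) = \sum_{j=1}^p \nabla_{u_j} g(T + u_1 + \dots + u_{j-1}).$$
In the $j$-th term, moving the base point to $T$ costs at most $(j-1)\delta$, and pulling out the sign of $u_j$ costs at most $\delta$. Passing from $a_x$ to $-a_x$ costs one more $\delta$. Thus, for every generator $u$ and every $T \in \Lambda$,
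\begin{equation}\label{e:linear}
|\nabla_u g(T) - \langle \varphi_T, u \rangle| \leq \Big(\frac{L(L+1)}{2} + 1\Big)\delta \leq (L^2-1)\delta.
\end{equation}

Now let $T_{\theta} = \sum_i \eta_i U_i$, where the $\eta_i$ are independent Bernoulli variables with mean $\theta \in [0,1]$, and let $U_i'$ be an independent copy of $U_i$. Then
$$ \frac{d}{d\theta}\E\, g(T_{\theta}) = \sum_i \E\, \nabla_{U_i'} g(T_{\theta} - \eta_i U_i).$$
By \eqref{e:second} and \eqref{e:linear}, the $i$-th term differs from $\langle \E\,\varphi_{T_{\theta}}, \E\, U_i \rangle$ by at most $L^2\delta\,\PP(U_i \neq 0)$. These inner products sum to zero. It remains to integrate over $\theta$.
\end{proof}

\subsection{Absorbing.}

\begin{proposition}
Let $KL^{14} \leq r \leq n$, and fix $b \in \Lambda$ with $\|b - r/2\|_{\infty} \leq r/L^3$. With high probability, a set of $r$ independent uniform points has a subset with profile $b$.
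\end{proposition}

\begin{proof}
Let $B = \lfloor r/(6L^2) \rfloor$ and split the sample into two halves. In each half, and for each of $L^2$ rounds, set aside three batches $W, Z^+, Z^-$ of sizes $KL^9, B, B$. The \emph{default subset} of a half contains every batch $Z^-$, no point of any $Z^+$, and each other point independently with probability $1/2$. Let $S_1, S_2$ be the profiles of the two default subsets. By \eqref{e:bern}, $\|S_i - r/4\|_{\infty} \leq B/4$ with high probability.

\smallskip
\textit{Claim. Fix $T_0 \in \Lambda$ with $\|T_0\|_{\infty} \leq B$. With high probability, the $i$-th half has a subset with profile $S_i + T_0$.}
\smallskip

We modify the default subset round by round. Round $j$ begins with a remainder $T = T_{j-1} \in \Lambda$ with $\|T\|_{\infty} \leq B$, which is independent of the batches of this round and of their default choices. Let $T^{\pm}$ be the positive and negative parts of the function $T$. Add each $z \in Z^+$ with probability $T^+(z)/B$, and remove each $z \in Z^-$ with probability $T^-(z)/B$. Let $\zeta$ be the resulting change of the profile. Averaging also over the positions of these points, we have
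$$ \E\,\zeta = PT^+ - PT^- = T,$$
and the expected number of changes is $\|T\|_1 \leq L|T|$. Let $S$ be the profile of the default part of $W$. Replace that part by a subset of $W$ whose profile $S^*$ is closest to $S + T - \zeta$, and put
$$ T_j = S + T - \zeta - S^*.$$
The round changes the total profile by $\zeta + S^* - S = T_{j-1} - T_j$.

Write $T$ as a sum of $|T|$ generators. Given the past, $T - \zeta$ is then a sum of independent variables as in Lemma \ref{l:lin}. Conditionally on the past and on a smooth $W$, we get
$$ \E|T_j| \leq \frac{|T| + L|T|}{4L} \leq \frac{|T_{j-1}|}{2}.$$
With high probability, $W$ is smooth and has at most twice the expected number of points in each cell. By \eqref{e:dens} and \eqref{e:bern}, we then also have, with high probability,
$$ \|T_j\|_{\infty} \leq \|S - S^*\|_{\infty} + \|T - \zeta\|_{\infty} \leq 2KL^{10} + C\sqrt{BK\log n} \leq B.$$
If one of these events fails, we abort and set this and all later remainders to 0. After $L^2$ rounds the expected length of the remainder is at most $2^{-L^2}LB$, by \eqref{e:length}. Lengths are integers, so with high probability we never abort and the last remainder is 0. This proves the Claim.

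The Claim reaches a target that is shifted by the random vector $S_i$. We make the two shifts cancel. Let $b_2 \in \Lambda$ be a multiple of $k$ closest to $r/4$, and let $b_1 = b - b_2$. Apply the Claim to the first half with $T_0 = b_1 - S_2$ and to the second half with $T_0 = b_2 - S_1$. In each case $T_0$ is independent of the half in question, and $\|T_0\|_{\infty} \leq B$ with high probability. By the union bound, both applications succeed with high probability. The union of the two subsets has profile
$$ (S_1 + b_1 - S_2) + (S_2 + b_2 - S_1) = b. \eqno\qedhere$$
\end{proof}

\subsection{Thinning.}

\begin{thm}\label{t:gen}
Assume \eqref{e:coef} and $KL^{28} \leq n$. Let $N$ be a multiple of $k$ with $n/2 \leq N \leq n - C\sqrt{nK\log n}$. With high probability, $n$ independent uniform points of $\Omega$ have a subset $Y$ such that $\#(Y \cap R) = N|R|$ for every cell $R$.
\end{thm}

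\begin{proof}
Let $m = n-N$, so that $m \geq KL^{14}$. Reserve $m$ of the points and split the other $N$ into two halves $X_1, X_2$. Put $h_i = a(X_i) - \# X_i$. If $C$ is large, then \eqref{e:bern} gives $\|h_i\|_{\infty} \leq m/8$ with high probability. Delete each $x \in X_2$ with probability
$$ \frac{m/4 + h_1(x)}{\# X_2} \in [0,1],$$
and treat $X_1$ in the same way, using $h_2$. By \eqref{e:bern}, applied conditionally on $X_1$, the points deleted from $X_2$ have profile $m/4 + h_1 + \mathcal{O}(\sqrt{mK\log n})$. The symmetric statement holds for $X_1$. So the surviving set $Y_0 \subset X_1 \cup X_2$ satisfies
$$ \|a(Y_0) - (N - m/2)\|_{\infty} \leq C\sqrt{mK\log n} \leq m/L^3$$
with high probability. The vector $b = N - a(Y_0)$ lies in $\Lambda$ and is independent of the reserved points. By the Proposition, these contain a subset with profile $b$, which we add to $Y_0$.
\end{proof}

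\subsection{Conclusion.}\label{s:concl}
We use the first $J \geq \ell$ digits of each coordinate, so $D = dJ$. Fix $s \geq 1$. For $F \subset \{1, \dots, J\}$, let $\hgt(F)$ be the $s$-th largest element of $F$, or 0 if $\# F < s$. Put
\begin{equation}\label{e:family}
\FF = \left\{ (F_1, \dots, F_d) : \hgt(F_1) + \dots + \hgt(F_d) \leq \ell \right\}.
\end{equation}
Its members have at most $\ell + d(s-1)$ elements. Condition \eqref{e:coef} asks us to write the indicator of $\FF$ as an integer combination of the functions $G \mapsto \one[G \subset F]$, $F \in \FF$. In one coordinate, $\hgt(G) \leq j$ means that fewer than $s$ elements of $G$ exceed $j$. Inclusion-exclusion represents $\one[\hgt(G) \leq j]$ by the sets $F = \{1, \dots, j\} \cup F'$ with $\# F' < s$, and the absolute values of the coefficients sum to at most $(J+1)^{2s-2}$. The indicator of $\FF$ is
$$ \sum_{j_1 + \dots + j_d = \ell} \one[\hgt(G_d) \leq j_d] \prod_{i<d}\big( \one[\hgt(G_i) \leq j_i] - \one[\hgt(G_i) \leq j_i - 1] \big),$$
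and expanding the products gives
\begin{equation}\label{e:L}
\sum_F |c_F| \leq (2\ell+2)^{d-1}(J+1)^{2d(s-1)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $s=1$ and $J = \ell$. The minimal cells are the dyadic boxes of volume $1/k$. By \eqref{e:L} we may take $L = \lceil (\log n)^d \rceil$. Also
$$ K = \sum_{j_1 + \dots + j_d \leq \ell}\ \prod_i 2^{\max(j_i-1,0)} \asymp k(\log k)^{d-1}$$
and $KL^{28} \leq kL^{29} \leq n$. Part (i) now follows from Theorem \ref{t:gen}.

For (ii), let $h = a(X) - n$. This function lies in $V$ and has mean zero, so $\sum_{y \in Y} h(y) = 0$ for every $k$-balanced $Y$. At the sample points,
\begin{equation}\label{e:self}
h(x_i) = K - 1 + g_i, \qquad g_i = \sum_{j \neq i}(a_{x_j}(x_i) - 1), \qquad \E\, g_i^2 \leq n(K-1).
\end{equation}
The sum $\sum_i g_i$ has mean zero and variance $2n(n-1)(K-1)$. Since $K \to \infty$, we get $\sum_i h(x_i) \geq nK/2$ with probability $1-o(1)$. Let $\tau = 3\sqrt{nK\log(n/K)} = o(n)$. Bernstein's inequality gives $\PP(g_i > \tau) \leq (K/n)^2$, so by Cauchy-Schwarz
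$$ \E \sum_i (g_i - \tau)^+ \leq K\sqrt{nK} = o(nK).$$
Thus, with probability $1-o(1)$, every $k$-balanced $Y \subset X$ satisfies
$$ \frac{nK}{2} \leq \sum_{x \in X \setminus Y} h(x) \leq (n - \# Y)(K + \tau) + o(nK).$$
As $k \leq K \leq \tau$, this is (ii).
\end{proof}

\begin{proof}[Proof of the Corollary]
For the upper bound, apply (i) with $N = 2^M$ and the largest admissible $k$, which is at least $2^M/M^{30d}$. For the lower bound, take any $k \geq 2$. By \eqref{e:self}, a $k$-balanced subset with $N$ points forces $N(K-1) \leq \sum_i |g_i|$. By Markov's inequality, this has probability at most $(n/N)\sqrt{n/(K-1)}$. If $k = 2^{M-t}$ with $t = \lfloor (d-1)\log_2 M - \log_2\log M \rfloor$, then $K \geq cn\log M$, and the probability tends to 0. A net with a smaller parameter is also a $(t,M,d)$-net.
\end{proof}

\section{Proof of Theorem \ref{t:plane}}

We keep the notation of the proof of Theorem \ref{t:main}, with $d=2$, and put
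$$ L = \lceil (\log n)^2 \rceil, \qquad \lambda = n/k \geq L^{49}, \qquad \sigma = \sqrt{\lambda \log k}, \qquad \Gamma = \lfloor \sqrt{\lambda}/L \rfloor.$$
A \emph{box} is now a dyadic box of area $1/k$, and $T(R) = \int_R T$ for $T \in V$. List the digits of the two coordinates in the order $u_{\ell}, \dots, u_1, v_1, \dots, v_{\ell}$. A box then prescribes $\ell$ consecutive digits of this list. Let $R_0(x), \dots, R_{\ell}(x)$ be the boxes containing $x$, from left to right; the index is the \emph{type} of the box. Let $Q_j(x)$ be the cell given by the $\ell-1$ digits common to $R_{j-1}(x)$ and $R_j(x)$. It is the union of two boxes of type $j-1$, and also of two boxes of type $j$.

Split $X$ into a main part $X_0$, a batch $Z$ of $\lfloor n/L^{20} \rfloor$ points, and batches $Z_1, \dots, Z_{\ell}$ of $r = \lfloor k\sqrt{\lambda}/L^3 \rfloor$ points each. Then $\lambda_0 := \# X_0/k = (1-o(1))\lambda$.

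\subsection{Isolating.}

\begin{lemma}\label{l:iso}
With probability $1-o(1)$, the counts $\kappa(R) = \#(X_0 \cap R)$ have the following properties.
\begin{enumerate}
\item[(a)] Every box has $|\kappa(R) - \lambda_0| \leq 1.5\sigma$, some box has $\kappa(R) \leq \lambda_0 - 1.3\sigma$, and $\kappa(Q_j(x)) \geq 2\lambda_0 - 2.2\sigma$ for all $j$ and $x$.
\item[(b)] At every point $x$,
$$ \sum_{j=1}^{\ell} \big(2\kappa(R_j) - \kappa(Q_j)\big)^2 + \sum_{j=1}^{\ell}\big(2\kappa(R_{j-1}) - \kappa(Q_j)\big)^2 \leq C\sigma^2.$$
\item[(c)] There is a box $R^*$ with $\kappa(R) \geq \kappa(R^*) + \Gamma/3$ for all boxes $R \neq R^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Bernstein's inequality, a given box or cell violates the first or the third statement with probability at most $k^{-1.1}$, and there are $\mathcal{O}(k\ell)$ of them. By Stirling's formula, a given box satisfies $\kappa(R) \leq \lambda_0 - 1.3\sigma$ with probability at least $k^{-0.9}$. The counts of the $k$ boxes of one type are negatively associated, so the second statement fails with probability at most $(1-k^{-0.9})^k$.

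(b) Fix $x$. The functions $f_j = 2\cdot\one_{R_j(x)} - \one_{Q_j(x)}$ have mean zero and are orthogonal, because flipping $v_j$ changes the sign of $f_j$ and leaves $f_1, \dots, f_{j-1}$ unchanged. For a unit vector $\alpha \in \mathbb{R}^{\ell}$, the function $\sum_j \alpha_j f_j$ has variance $2/k$ and is bounded by $\sqrt{\ell}$. Its sum over $X_0$ exceeds $C\sigma$ with probability at most $k^{-10}$. A union bound over the $4^{\ell}$ points $x$ and over a $1/2$-dense set of at most $5^{\ell}$ unit vectors bounds the first sum. The second is symmetric.

(c) Fix a box $R$ and an integer $q$ with $|q - \lambda_0| \leq 1.5\sigma$. Let $\mathcal{I}(R)$ be the event that (c) holds with $R^* = R$. Condition on $\kappa(R) = q$, choose $\Gamma$ of the points in $R$ at random, and move them to independent uniform positions outside $R$. The result has the law of $X_0$ given $\kappa(R) = q - \Gamma$. Any other box covers at most half of $R$. By Hoeffding's inequality, with probability at least $1-n^{-10}$, none of them loses more than $2\Gamma/3$ points. Hence
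$$ \PP\big(\mathcal{I}(R) \,\big|\, \kappa(R) = q-\Gamma\big) \geq \PP\big(R \mbox{ minimizes } \kappa \,\big|\, \kappa(R) = q\big) - n^{-10}.$$
The binomial probabilities of the two conditions have ratio $(1 + \mathcal{O}(\sigma/\lambda))^{\Gamma} = 1+o(1)$. Multiply by these probabilities and sum over $q$ and $R$. By (a), the right-hand sides add up to at least $1-o(1)$. The events $\mathcal{I}(R)$ are disjoint, so (c) follows.
\end{proof}

Fix such an $X_0$. We will keep all $\lambda^* = \#(X \cap R^*)$ points in $R^*$ and find a subset of $X$ with profile $k\lambda^*$. This proves the theorem, since $\lambda^* \geq \min_R \#(X \cap R)$ and the inequality `$\leq$' in the theorem is trivial.

For $1 \leq i \leq \ell$, let $H_i$ be the half of $\Omega$ on which the $i$-th of the digits prescribed by $R^*$ takes the other value. The $H_i$ cover $\Omega \setminus R^*$. Let
$$ Z' = Z \setminus R^*, \qquad Z_i' = Z_i \cap H_i, \qquad X' = X \setminus (Z' \cup Z_1' \cup \dots \cup Z_{\ell}').$$
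From now on we condition on the points of $X'$ and on their indices. The points of $Z'$ and $Z_i'$ are then independent and uniform in $\Omega \setminus R^*$ and $H_i$, respectively. The expected surplus is
$$ \nu = a(X') + \E\, a(Z') + \frac12\sum_i \E\, a(Z_i') - k\lambda^* \in V,$$
and $\nu(R^*) = 0$. With high probability, the revealed data satisfy three conditions: $r_i := \# Z_i' \geq r/3$; each $Z_i \setminus H_i$ has at most $2r/k$ points in each box; and, for each box $R$, the number $\#(Z \cap R \cap R^*)$ is within $\mathcal{O}(\sqrt{\lambda}L^{-9})$ of its mean. The contributions of $Z$ to $\nu(R)$ then cancel up to this error, and those of the $Z_i$ are $\mathcal{O}(\ell r/k)$. Therefore
$$ \nu(R) = \kappa(R) - \kappa(R^*) + o(\Gamma) \qquad \mbox{uniformly in } R.$$
By Lemma \ref{l:iso},
\begin{equation}\label{e:nu}
0 \leq \nu(R) \leq 4\sigma, \qquad \nu(Q_j(x)) \geq \sigma/4, \qquad \mbox{and (b) holds for } \nu.
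\end{equation}

\subsection{Thinning.}
We realize the surplus by the nonnegative density
$$ w(x) = k\,\nu(R_i)\prod_{j>i}\frac{2\nu(R_j)}{\nu(Q_j)}\prod_{1 \leq j \leq i}\frac{2\nu(R_{j-1})}{\nu(Q_j)},$$
where $R_j = R_j(x)$ and $Q_j = Q_j(x)$. The right-hand side is the same for all $0 \leq i \leq \ell$. In particular, $w$ vanishes on $R^*$.

Let $x$ be uniform in a box $R$ of type $i$. Reveal its other digits one at a time, first going right and then going left. Each digit determines one more factor. That factor has the form $1+\xi$, where $|\xi|$ is already known and the sign of $\xi$ is fair. It follows that $\int_R w = \nu(R)$. By \eqref{e:nu}, $\sum \xi^2 \leq C$ for every outcome. Since $\E\exp(p\sum\xi - p^2\sum\xi^2/2) \leq 1$ and $0 \leq 1+\xi \leq e^{\xi}$, the choice $p = 11$ gives $k\int_R w^{11} \leq C(k\sigma)^{11}$. So $w' = \min(w, k\sigma L)$ satisfies
$$ 0 \leq \nu(R) - \int_R w' \leq C\sigma L^{-10} = \mathcal{O}(\sqrt{\lambda}L^{-9}).$$

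Delete each $z \in Z'$ with probability $(1-1/k)w'(z)/\# Z'$, which is at most $2\sigma L^{21}/\lambda \leq 1$. Let $Z''$ be the set of survivors and put
$$ T = k\lambda^* - a(X') - a(Z'') \in \Lambda.$$
Then $T(R^*) = 0$. By Bernstein's inequality, with high probability,
\begin{equation}\label{e:T}
T(R) = \sum_i \frac{r_i}{2}\,\frac{|R \cap H_i|}{|H_i|} + \mathcal{O}(\sqrt{\lambda}L^{-9}) \qquad \mbox{for all boxes } R.
\end{equation}
It remains to find subsets of the $Z_i'$ whose profiles add up to $T$.

\subsection{Absorbing.}
We first observe that every $U \in \Lambda$ with $U(R) \geq 0$ for all boxes is the profile of a multiset. Indeed, if $U \neq 0$, take a box $R_0$ of type 0 with $U(R_0) \geq 1$. The cell $Q_1 \supset R_0$ has $U(Q_1) \geq 1$, so one of its halves $R_1$ of type 1 has $U(R_1) \geq 1$. Continuing, we find a point $x$ with $U(R_j(x)) \geq 1$ for all $j$. We subtract $a_x$ and repeat.

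Each $H_i$ is a copy of $\{0,1\}^{2\ell-1}$. Removing the fixed digit from all members of $\FF$ gives a family on $H_i$ that satisfies \eqref{e:coef} with the same $L$, and $K$ and $k$ do not increase. Its space consists of the restrictions of the functions in $V$. Hence two signed multisets in $H_i$ with the same profile in $H_i$ also have the same profile in $\Omega$. Let $q_i$ be a multiple of $k$ closest to $r_i/2$, and let $M_i$ be a signed multiset in $H_i$ whose profile in $H_i$ is the constant $q_i$. By \eqref{e:T}, the vector $T' = T - \sum_i a(M_i) \in \Lambda$ satisfies
$$ T'(R^*) = 0, \qquad |T'(R)| \leq \beta := \sqrt{\lambda}L^{-8}.$$

Choose a multiset $E \subset \Omega \setminus R^*$ with between $\beta$ and $10\beta$ points in every box $R \neq R^*$. A uniform sample of $\lceil 4\beta k \rceil$ points from $\Omega \setminus R^*$ works with high probability, because at least half of $R$ lies outside $R^*$. By the observation above, $T' + a(E) = a(E')$ for a multiset $E'$. It avoids $R^*$ and has at most $11\beta$ points in each box. Assign each point of $E$ and $E'$ to some $H_i$ that contains it. This gives
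$$ T = \sum_i a(M_i + E_i' - E_i), \qquad E_i, E_i' \subset H_i.$$
By \eqref{e:dens}, the profile $b_i$ of $M_i + E_i' - E_i$ in $H_i$ satisfies
$$ \|b_i - r_i/2\|_{\infty} \leq k + 21Lk\beta \leq r_i/L^3.$$
Moreover $r_i \geq KL^{14}$, and $b_i$ is independent of $Z_i'$. The Proposition, applied in each $H_i$, gives a subset $Y_i \subset Z_i'$ with profile $b_i$. The set $X' \cup Z'' \cup Y_1 \cup \dots \cup Y_{\ell}$ has profile $k\lambda^*$. \qed

\section{Proof of Theorem \ref{t:int}}

\subsection{Upper bound.}
For a function of one variable, let $\Pi_j$ be its Taylor approximation of degree $s-1$ on each dyadic interval of length $2^{-j}$, taken at the left endpoint, and let $\Pi_{-1} = 0$. For $f \in \mathcal{C}_s$ and $\mathbf{j} \in \mathbb{N}_0^d$, put $f_{\mathbf{j}} = \bigotimes_i (\Pi_{j_i} - \Pi_{j_i-1})f$ and $|\mathbf{j}| = \sum_i j_i$. Taylor's theorem, applied in each variable, gives
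\begin{equation}\label{e:taylor}
f = \sum_{\mathbf{j}} f_{\mathbf{j}}, \qquad \|f_{\mathbf{j}}\|_{\infty} \leq C2^{-s|\mathbf{j}|}.
\end{equation}
On each of the $2^{|\mathbf{j}|}$ dyadic boxes $R$ with sides $2^{-j_i}$, the function $f_{\mathbf{j}}$ is a combination of the $s^d$ monomials $p_{R,\alpha}$, $\alpha \in \{0, \dots, s-1\}^d$, rescaled from $[0,1)^d$ to $R$ and extended by zero. Its coefficients are $\mathcal{O}(2^{-s|\mathbf{j}|})$.

We truncate all coordinates to $J = \lceil s\log_2 n \rceil$ digits. This changes averages and integrals of $f$ by at most $dn^{-s}$, so we may work on $\Omega$. We use the family \eqref{e:family}. By \eqref{e:L}, it satisfies \eqref{e:coef} for some $\gamma = \gamma(d,s)$.

Suppose first that $m^2 \geq nL^{30}$, and let $\ell$ be maximal with $2^{\ell} \leq m^2/(nL^{30})$. Then $K \leq Cm^2/(nL^{29})$. Theorem \ref{t:gen} applies with some $N \in [n-m, n-m/2]$ and gives a set $Y$ that integrates every function in $V$ exactly. A polynomial of degree less than $s$ in a coordinate has degree less than $s$ in its digits. Hence $f_{\mathbf{j}} \in V$ for $|\mathbf{j}| \leq \ell$. With $\rho = \sum_{|\mathbf{j}|>\ell}(f_{\mathbf{j}} - \int f_{\mathbf{j}})$, we obtain
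$$ \Big|\sum_{y \in Y} f(y) - N\int f\Big| = \Big|\sum_{y \in Y}\rho(y)\Big| \leq m\|\rho\|_{\infty} + \Big|\sum_{x \in X}\rho(x)\Big|.$$
By \eqref{e:taylor}, $\|\rho\|_{\infty} \leq C(\log n)^{d-1}2^{-s\ell}$. For all $f \in \mathcal{C}_s$ at once, the last term is at most
$$ \Xi = C\sum_{|\mathbf{j}|>\ell} 2^{-s|\mathbf{j}|}\sum_{R,\alpha}\Big|\sum_{x \in X} p_{R,\alpha}(x) - n\int p_{R,\alpha}\Big|.$$
By Cauchy-Schwarz,
$$ \E\,\Xi \leq C\sum_{|\mathbf{j}|>\ell} 2^{-s|\mathbf{j}|}\sqrt{n2^{|\mathbf{j}|}} \leq C(\log n)^{d-1}2^{-s\ell}\sqrt{n2^{\ell}}.$$
Since $\sqrt{n2^{\ell}} \leq m$, Markov's inequality gives $e_s(Y) \leq C(\log n)^d 2^{-s\ell}m/n + 2dn^{-s}$ with probability $1-o(1)$, as required. If $m^2 < nL^{30}$, take $Y = X$. The bound for $\Xi$ with $\ell = -1$ gives $e_s(X) \leq C(\log n)^d/\sqrt{n}$, which suffices in that range.

\subsection{Lower bound.}
Fix a smooth $\phi \not\equiv 0$, supported in $(0,1)$, with mean zero and $|\phi| \leq 1$. Let $q = \lceil C_1m^2/n \rceil$ for a large constant $C_1$, and suppose first that $q \leq n$. For $0 \leq i < q$, put $\phi_i(x) = \phi(qx^{(1)} - i)$, where $x^{(1)}$ is the first coordinate, and let $\xi_i = \sum_{x \in X}\phi_i(x)$. Comparing second and fourth moments gives $\E|\xi_i| \geq c\sqrt{n/q}$. So $\sum_i|\xi_i|$ has mean at least $3m$. Moving one point changes this sum by at most 2, so its variance is $\mathcal{O}(n) = o(m^2)$. It is therefore at least $2m$ with probability $1-o(1)$. The function
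$$ f = cq^{-s}\sum_i \operatorname{sign}(\xi_i)\phi_i \in \mathcal{C}_s$$
has integral zero, and its sum over any $Y \subset X$ with $\# Y \geq n-m$ is at least $cq^{-s}m$. Hence $e_s(Y) \geq cq^{-s}m/n$, which is the lower bound.

If $q > n$, then $m \geq cn$. At least half of $2n$ equal parallel slabs contain no point of $X$, and nonnegative bumps on these slabs give $e_s(Y) \geq cn^{-s}$. \qed

\bigskip

\textbf{Remark.} The nets in the Corollary come already scrambled. Let $t = \lfloor 30d\log_2 M \rfloor$, condition on the event that $X$ contains a $(t,M,d)$-net, and choose one such net $Y$ uniformly. Owen's nested scramblings preserve the law of $X$ and map nets to nets. So $Y$ has the same law as its own independent random scrambling. Owen's variance bound \cite{owen1, owen2} says that the average of $f \in L^2$ over a scrambled net is unbiased and has variance at most $3^d2^{t-M}\|f - Pf\|_2^2$, where $P$ projects onto the span of the indicators of dyadic boxes of volume $2^{t-M}$. By \eqref{e:taylor}, the root mean square error for $f \in \mathcal{C}_1$ is at most $n^{-3/2}(\log n)^C$.\\

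\textbf{Remark.} The procedure in \cite{BS} works online. For $d \geq 2$, Theorem \ref{t:main} has no online version once $k^d/n \to \infty$. Indeed, after $N-1$ points of a $k$-balanced set of prescribed size $N$ have been accepted, the box counts determine the cube of side $1/k$ that contains the last point. An online rule therefore succeeds with probability at most $nk^{-d}$.\\

\textbf{Remark.} The exponents $30d$ and $100$ have not been optimized. We do not know the sharp constant in front of $\log_2 M$ in the Corollary, or the exact order of the number of deletions for $d \geq 3$. The choice of $S^*$ in the Proposition is an exhaustive search, and we do not know whether the nets can be found in polynomial time.

\end{document}
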